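\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Sb}{\bar{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic learning of bounded-treewidth graphical models\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting data as well as the best Markov network of treewidth $k$, when the graph is unknown and nothing is assumed about the data. Finding that network is NP-hard for $k\ge 2$, and the algorithm of Karger and Srebro guarantees only a fraction $1/(8^k k!(k+1)!)$ of its gain in log likelihood. We show that for every fixed $k$, the entire gain can be obtained in polynomial time by an autoregressive model that is efficient to evaluate and to sample. The model is built from conditional probability tables whose fractional weights satisfy a flow condition. We also give a polynomial-time online algorithm whose regret on any $T$ observations of $n$ variables is $O(n\log T+n\log^2 n)$, for fixed $k$ and a fixed alphabet. It follows that bounded-treewidth models can be learned agnostically, to expected excess Kullback--Leibler divergence $\epsilon$, from $\widetilde O(n/\epsilon)$ samples. This is optimal up to logarithmic factors.
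\end{abstract}

\section{Introduction}

Graphical models of small treewidth are a standard tool for density estimation in high dimensions, because their likelihoods can be computed exactly and samples are easy to draw. In most applications the graph is not supplied with the data, and the data need not follow any model in the class. The natural goal is then \emph{agnostic}: given observations from an arbitrary source, produce a distribution whose log loss is nearly as small as that of the best Markov network of treewidth $k$.

For $k=1$ the problem is well understood. Chow and Liu~\cite{ChoLiu68} reduced maximum likelihood to a spanning tree computation, the sample complexity of their method is known~\cite{BhaEtal21}, and the matrix-tree theorem allows one to average over all trees~\cite{MeiJaa06,BhaEtal24}. For $k\ge2$, Srebro~\cite{Sre01} proved that it is NP-hard to find a network whose likelihood is within any constant factor of the maximum. Karger and Srebro~\cite{KarSre01} gave an algorithm that recovers a fraction $1/(8^k k!(k+1)!)$ of the optimal gain in log likelihood over the independent model. Dasgupta~\cite{Das99} proved hardness for polytrees with two parents per node, and asked for richer tractable classes that can be learned with guarantees. Other polynomial-time methods assume that the source is, or is close to, a graphical model with additional properties~\cite{NarBil04,AbbEtal06,CheGue07,KliMek17}, or that a chordal skeleton is given~\cite{BhaEtal24}. Convex relaxations have also been used as heuristics for selecting the graph~\cite{KumBac13}.

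These hardness results concern \emph{proper} learners, which must return a member of the class. They leave open whether some other efficiently computable distribution can match the best member. In this paper, we answer this question affirmatively for every fixed $k$. From any data set, one linear program yields a normalized autoregressive model whose likelihood is at least that of every Markov network of treewidth $k$. An online version has nearly optimal regret on adversarial sequences, and gives an agnostic learner with nearly optimal sample complexity. Comparable statistical guarantees are available from a Bayesian mixture over all graphs~\cite{Bar87,BhaEtal24}, which has exponentially many terms. To our knowledge, no polynomial-time agnostic learner was known for any $k\ge 2$, with any polynomial number of samples.

Our relaxation attaches a fractional weight to each small conditional probability table. We ask that the weights, read as capacities, support a unit flow to each variable separately. Such weights cannot in general be rounded to a junction tree without loss. We show instead that the weighted product of the tables is bounded above, at every configuration, by a probability distribution that a message passing algorithm computes one variable at a time. When the messages are routed according to the wrong flows, the extra loss is at most a sum of local Kullback--Leibler divergences. This is what allows the weights to be learned online at a fast rate.

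Several ingredients have precedents. Fractional combinations of conditional entropies give upper bounds on partition functions~\cite{WaiEtal05,GloJaa07}. Liu et al.~\cite{LiuEtal15} turn such bounds into distributions that dominate the model pointwise, when the weights come from a mixture of trees or respect one elimination order. Our weights need not have either form. The entropy inequality implied by our construction is a close relative of the flow bounds for simple degree constraints in database theory~\cite{AboEtal21,ImEtal25}. Our partial updates resemble those used for specialists in online prediction~\cite{FreEtal97}, and our regularizer is a form of dilated entropy~\cite{HodEtal10}.

Section~\ref{SecBackground} fixes notation, and Section~\ref{SecMain} states the guarantees for likelihood, regret and sample complexity. Section~\ref{SecAlg} describes the algorithms and the inequality on which all the guarantees rest. Section~\ref{SecExample} works through an example in which the relaxation is strictly better than every junction tree. Proofs are collected in the Appendix.

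\section{Background and problem setup}
\label{SecBackground}

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let each variable take values in an alphabet $\X$ of size $\sigma\ge2$. Logarithms are natural, and a term with coefficient zero is zero. For $k\ge1$, let $\M_k$ be the set of distributions on $\X^n$ that are products of nonnegative functions over the cliques of some graph on $V$ of treewidth at most $k$.

\subsection{Elimination forests}

An \emph{$(r,\Lambda)$-forest} is a rooted forest on $V$ with at most $\Lambda$ levels, together with sets $S_v\subseteq V$ of size at most $r$, such that
\begin{equation}
\label{EqnForest}
S_v=\emptyset \ \text{ if $v$ is a root}, \qquad S_v\subseteq S_u\cup\{u\} \ \text{ if $u$ is the parent of $v$}.
\end{equation}
In particular, $S_v$ consists of proper ancestors of $v$. We always take $\Lambda\le n$. Let $\M(r,\Lambda)$ be the set of distributions of the form
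\begin{equation}
\label{EqnFactor}
M(x)=\prod_{v\in V}p_v(x_v\mid x_{S_v}),
\end{equation}
for some $(r,\Lambda)$-forest and some conditional probability tables $p_v$. The following standard fact is derived in Appendix~\ref{AppForest}. Its second part uses the balanced tree decompositions of Bodlaender~\cite{Bod88}.

\begin{lemma}
\label{LemForest}
We have $\M_k\subseteq\M(k,n)$. We also have $\M_k\subseteq\M(3k+2,\Lambda_k)$, where $\Lambda_k=O(k\log n)$.
\end{lemma}

\subsection{Learning criteria}

Our learners return \emph{autoregressive models}. Such a model is a procedure that, given $x_1,\dots,x_{i-1}$, computes a probability vector $Q(\cdot\mid x_1,\dots,x_{i-1})$ on $\X$. The product of these conditionals is a normalized distribution $Q$, and one pass through the variables either evaluates $Q(x)$ or draws a sample. We call the cost of a pass the \emph{evaluation time}. We count arithmetic operations for this purpose; Appendix~\ref{AppPrecision} shows that relative accuracy $2^{-b}$ needs only polynomially many bit operations in $b$ and the size of the model.

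We consider three criteria. The first is the log likelihood of a given data set. The second is the \emph{regret} of a forecaster that announces a distribution $Q_t$ before seeing $x^t\in\X^n$:
\begin{equation*}
\mathrm{Regret}_T(\M):=\sum_{t=1}^T\log\frac1{Q_t(x^t)}-\inf_{M\in\M}\sum_{t=1}^T\log\frac1{M(x^t)}.
\end{equation*}
The third is the \emph{excess divergence} of an estimate $\widehat Q$ of an arbitrary distribution $P$:
\begin{equation*}
\Delta_k(P,\widehat Q):=\KL(P\|\widehat Q)-\inf_{M\in\M_k}\KL(P\|M).
\end{equation*}

\section{Main results and consequences}
\label{SecMain}

We first give a condition under which a weighted product of tables is dominated by an autoregressive model. We then optimize over the weights, first for a fixed data set and then online.

\subsection{Sufficient conditions for domination}
\label{SecDom}

A \emph{family} $a$ consists of a \emph{head} $v_a\in V$ and a \emph{context} $S_a\subseteq V\setminus\{v_a\}$. Its \emph{scope} is $\Sb_a:=S_a\cup\{v_a\}$. A \emph{table} for $a$ is a conditional distribution $q_a(x_{v_a}\mid x_{S_a})$, which we abbreviate to $q_a(x)$. We also introduce a root $o$ with $\Sb_o:=\emptyset$.

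A \emph{routing network} consists of a finite list $\A$ of families, with repetitions allowed, and a directed acyclic graph $\D_i$ for each $i\in V$. The nodes of $\D_i$ are $o$ and a subset $\A_i\subseteq\A$. We require that
\begin{enumerate}
\item[(i)] no edge enters $o$, and every edge $a\to b$ has $S_b\subseteq\Sb_a$;
\item[(ii)] the sinks of $\D_i$ are exactly the families in $\A_i$ with head $i$.
\end{enumerate}
A path from $o$ to a sink is thus a recipe for generating variable $i$, in which each step uses only values available at the preceding step.

A \emph{feasible point} $z=(w,f^1,\dots,f^n)$ consists of weights $w\in[0,\infty)^{\A}$ and, for each $i$, a nonnegative unit flow $f^i$ on the edges of $\D_i$ from $o$ to the sinks, such that
\begin{equation}
\label{EqnCapacity}
F^i_a:=\sum_{b\colon b\to a}f^i_{ba}\ \le\ w_a,\qquad\forall i\in V,\ \forall a\in\A_i.
\end{equation}
Note that the $n$ flows do not compete for capacity. We set $F^i_o:=1$.

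\begin{theorem}
\label{ThmDom}
Given a routing network with contexts of size at most $r$, a feasible point $z$, and arbitrary tables $(q_a)_{a\in\A}$, one can construct an autoregressive model $Q$ such that
\begin{equation}
\label{EqnDom}
Q(x)\ \ge\ \prod_{a\in\A}q_a(x)^{w_a},\qquad\forall x\in\X^n.
\end{equation}
The construction and evaluation times are polynomial in $n$, $|\A|$ and $\sigma^{r+1}$.
\end{theorem}

The proof is in Appendix~\ref{AppDom}. If the tables are the conditionals of a distribution $P$, then
\begin{equation}
\label{EqnEntropy}
H(P)\ \le\ \E_P\log\frac1{Q(X)}\ \le\ \sum_{a\in\A}w_a\,H_P(X_{v_a}\mid X_{S_a}).
\end{equation}
So the right side is an upper bound on the entropy that is also achievable as an expected log loss.

The condition can be expressed through the counting numbers of a Kikuchi entropy. Let $\Reg$ be a collection of nonempty subsets of $V$, of size at most $r+1$, that includes all singletons. Call $U\subseteq\Reg$ an \emph{up-set} if $s\in U$ and $s\subseteq t\in\Reg$ imply $t\in U$.

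\begin{corollary}
\label{CorKikuchi}
Suppose $\rho\in\mathbb{R}^{\Reg}$ satisfies $\sum_{s\in U}\rho_s\ge0$ for every up-set $U$, and $\sum_{s\in U}\rho_s\ge1$ for every up-set that contains a singleton. From the marginals $(P_s)_{s\in\Reg}$ of any distribution $P$, one can construct an autoregressive model $Q$ with
\begin{equation*}
\E_P\log\frac1{Q(X)}\ \le\ \sum_{s\in\Reg}\rho_sH(P_s).
\end{equation*}
The construction and evaluation times are polynomial in $|\Reg|$ and $\sigma^{r+1}$.
\end{corollary}

The first hypothesis is the concavity condition of Loh and Wibisono~\cite{LohWib14}, and the proof in Appendix~\ref{AppKikuchi} uses their weighted form of Hall's lemma to obtain the weights $w$. The second hypothesis supplies the flows.

\subsection{Maximum likelihood}
\label{SecML}

We now describe one routing network that contains all $(r,\Lambda)$-forests. Its families are the triples $a=(j,S,v)$, with level $1\le j\le\Lambda$, head $v$, and context $S\subseteq V\setminus\{v\}$ of size at most $r$. The root has level $0$. The set $\A_i$ consists of the families that have head $i$ or level less than $\Lambda$. For nodes $a$ and $b$ of $\D_i$, there is an edge $a\to b$ whenever $a$ does not have head $i$, the level of $b$ is one more than that of $a$, and $S_b\subseteq\Sb_a$. Requirement (ii) holds because a node of level $j$ without head $i$ has an edge to $(j+1,\emptyset,i)$. Define the polytope
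\begin{equation*}
\W_{r,\Lambda}:=\Big\{z\text{ feasible for this network}\colon\ \sum_{a\in\A}w_a\le n\Big\}.
\end{equation*}
It has an explicit description with $n^{O(r+1)}$ variables and constraints.

Every $(r,\Lambda)$-forest gives a point of $\W_{r,\Lambda}$, which we call its \emph{incidence point}. Put weight one on the family $(\mathrm{level}(v),S_v,v)$ for each $v$, and zero elsewhere. Send $f^i$ through the families of the ancestors of $i$, from the top down, ending at the family of $i$. By~\eqref{EqnForest}, this is a path in $\D_i$.

Given data with empirical distribution $\widehat P$, we solve the linear program
\begin{equation}
\label{EqnLP}
\min_{z\in\W_{k,n}}\ \sum_{a\in\A}w_a\,H_{\widehat P}(X_{v_a}\mid X_{S_a})
\end{equation}
and apply Theorem~\ref{ThmDom}. This gives the following result, proved in Appendix~\ref{AppML}.

\begin{theorem}
\label{ThmML}
There is a deterministic algorithm that, given $x^1,\dots,x^m\in\X^n$ and $\epsilon\in(0,1)$, returns an autoregressive model $Q$ with
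\begin{equation*}
\sum_{t=1}^m\log Q(x^t)\ \ge\ \sup_{M\in\M_k}\sum_{t=1}^m\log M(x^t)-\epsilon.
\end{equation*}
Its running time and the evaluation time of $Q$ are polynomial in $(n\sigma)^k$, $m$ and $\log(1/\epsilon)$.
\end{theorem}

The term $\epsilon$ only accounts for rounding the coefficients in~\eqref{EqnLP}. Thus, the fraction $1/(8^kk!(k+1)!)$ of Karger and Srebro~\cite{KarSre01} becomes one when autoregressive outputs are allowed. The same guarantee with $Q\in\M_k$ is NP-hard to achieve for $k\ge2$~\cite{Sre01}.

\subsection{Regret and sample complexity}
\label{SecRegret}

The dimension of $\W_{r,\Lambda}$ is much larger than $n$, so one might expect the relaxation to be statistically expensive. Our main theorem shows that it is not. Let
\begin{equation*}
\Gamma_{r,\Lambda}:=n\Lambda\,(2\log n+r+4).
\end{equation*}

\begin{theorem}
\label{ThmRegret}
For all $r\ge1$ and $\Lambda\le n$, there is a deterministic forecaster such that, for every $T$ and every sequence $x^1,\dots,x^T\in\X^n$,
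\begin{equation*}
\mathrm{Regret}_T(\M(r,\Lambda))\ \le\ n\sigma^{r+1}\log(T+1)+\Gamma_{r,\Lambda}.
\end{equation*}
Each $Q_t$ is an autoregressive model whose construction and evaluation times are polynomial in $(n\sigma)^r$ and $t$. In particular, the choice $(r,\Lambda)=(3k+2,\Lambda_k)$ gives
\begin{equation}
\label{EqnRT}
\mathrm{Regret}_T(\M_k)\ \le\ R_T:=n\sigma^{3k+3}\log(T+1)+\Gamma_{3k+2,\Lambda_k},
\end{equation}
where $\Gamma_{3k+2,\Lambda_k}=O\big(nk(k+\log n)\log n\big)$.
\end{theorem}

The proof is in Appendix~\ref{AppRegret}. The choice $(r,\Lambda)=(k,n)$ gives the alternative bound $n\sigma^{k+1}\log(T+1)+O(n^2(k+\log n))$, which is better for very long sequences. Averaging the forecasts, as in Barron~\cite{Bar87}, yields an agnostic learner; see Appendix~\ref{AppAgnostic}.

\begin{corollary}
\label{CorAgnostic}
Let $P$ be any distribution on $\X^n$. Run the forecaster of~\eqref{EqnRT} on $m\ge2$ independent samples from $P$, and let $\widehat Q:=\frac1m\sum_{t=1}^mQ_t$. Then
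\begin{equation*}
\E\,\Delta_k(P,\widehat Q)\ \le\ \frac{R_m}{m}.
\end{equation*}
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation*}
\Delta_k(P,\widehat Q)\ \le\ \frac{R_m+2n}{m}+\big(1+n\log(m\sigma)\big)\sqrt{\frac{2\log(1/\delta)}{m}}.
\end{equation*}
\end{corollary}

The mixture $\widehat Q$ can be constructed, evaluated and sampled in time polynomial in $(n\sigma)^k$ and $m$. For fixed $k$ and $\sigma$, excess divergence $\epsilon$ therefore takes $\widetilde O(n/\epsilon)$ samples in expectation, and $\widetilde O(n^2\log(1/\delta)/\epsilon^2)$ samples with confidence $1-\delta$. No bound is needed on the degrees of the graph, the strength of the interactions, or the smallest probability. The next proposition records a standard lower bound, proved in Appendix~\ref{AppLower}. It shows that for fixed $k$ and $\sigma$, our regret and expected excess divergence are optimal up to logarithmic factors, even without computational constraints.

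\begin{proposition}
\label{PropLower}
For every estimator based on $m$ samples, there is a product distribution $P$ with $\E\,\Delta_k(P,\widehat Q)\ge\frac{n}{3(m+2)}$. For every forecaster and every $T$, there is a sequence with $\mathrm{Regret}_T(\M_k)\ge\frac n3\log(1+T/2)$.
\end{proposition}

These results also cover directed models. A polytree with at most $d$ parents per node has a moral graph of treewidth at most $d$, so we match the best such polytree. More generally, suppose a Bayesian network has at most $d$ parents per node and an unknown skeleton of treewidth $s$. Adding to each bag the parents of its members gives a tree decomposition of the moral graph, so our results apply with $k=(s+1)(d+1)-1$.

\section{Autoregressive message passing algorithm}
\label{SecAlg}

In this section, we define the model $Q$ and the rule for choosing its parameters online.

\subsection{Predicting one observation}

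Fix a routing network. A \emph{routing} $\theta$ specifies, for each $i\in V$,
\begin{itemize}
\item a distribution $(\pi^i_{ab})_b$ over the out-neighbors of each non-sink node $a$ of $\D_i$, and
\item an update rate $\alpha^i_a\in[0,1]$ for each $a\in\A_i$.
\end{itemize}
The algorithm keeps a working copy of the tables $q=(q_a)$ and visits the variables $i=1,\dots,n$ in turn. We write $\xi$ for the argument of a table, to distinguish it from the observed $x$.

At step $i$, messages are passed from the sinks of $\D_i$ to the root. For $y\in\X$, let
\begin{align}
h_a(y\mid\xi_{\Sb_a})&:=
\begin{cases}
\mathbf 1\{\xi_i=y\}&\text{if $a$ is a sink},\\
\sum_{b\colon a\to b}\pi^i_{ab}\,g_b(y\mid\xi_{S_b})&\text{otherwise},
\end{cases}\label{EqnH}\\
g_a(y\mid\xi_{S_a})&:=\sum_{\xi_{v_a}}q_a(\xi_{v_a}\mid\xi_{S_a})\,h_a(y\mid\xi_{\Sb_a}),\qquad a\in\A_i.\label{EqnG}
\end{align}
These are well defined by requirements (i) and (ii), and each is a probability vector in $y$. The prediction is
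\begin{equation*}
Q(y\mid x_1,\dots,x_{i-1}):=h_o(y).
\end{equation*}
Once $x_i$ is revealed, each table with $a\in\A_i$ moves part of the way to its posterior:
\begin{equation}
\label{EqnUpdate}
q_a(\xi_{v_a}\mid\xi_{S_a})\ \leftarrow\ q_a(\xi_{v_a}\mid\xi_{S_a})\left\{1-\alpha^i_a+\alpha^i_a\,\frac{h_a(x_i\mid\xi_{\Sb_a})}{g_a(x_i\mid\xi_{S_a})}\right\}.
\end{equation}
A row in which the denominator vanishes is left unchanged, as are the tables outside $\A_i$. By~\eqref{EqnG}, every row still sums to one. Step $i$ costs $O(\sigma^{r+2})$ operations per node and edge of $\D_i$. We denote the resulting distribution by $Q_{\theta,q}$.

To compare a routing with a feasible point, define the cross entropy
\begin{equation}
\label{EqnC}
C_\theta(z):=\sum_{i=1}^n\bigg\{\sum_{a\to b}f^i_{ab}\log\frac1{\pi^i_{ab}}+\sum_{a\in\A_i}\Big(F^i_a\log\frac1{\alpha^i_a}+(w_a-F^i_a)\log\frac1{1-\alpha^i_a}\Big)\bigg\}.
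\end{equation}
It is nonnegative, linear in $z$, and convex in $\theta$. For fixed $z$, it is minimized by the routing $\theta(z)$ with $\pi^i_{ab}=f^i_{ab}/F^i_a$ and $\alpha^i_a=F^i_a/w_a$, where the choice is arbitrary if a denominator is zero. We write
\begin{equation*}
\Ent(z):=C_{\theta(z)}(z)=\min_\theta C_\theta(z).
\end{equation*}
The following inequality is proved in Appendix~\ref{AppMaster}.

\begin{theorem}
\label{ThmMaster}
For every routing $\theta$, all tables $q$, every feasible point $z$, and every $x\in\X^n$,
\begin{equation}
\label{EqnMaster}
\log\frac1{Q_{\theta,q}(x)}\ \le\ \sum_{a\in\A}w_a\log\frac1{q_a(x)}+C_\theta(z)-\Ent(z).
\end{equation}
\end{theorem}

The left side does not involve $z$, so $z$ may be chosen after $x$ is known. We use this freedom next.

\subsection{Choosing the routing online}

Take the network of Section~\ref{SecML}, and write $\W=\W_{r,\Lambda}$. In round $t$, suppose we are given positive tables $q^t$ before seeing $x^t$. Let $\ell^t_a:=\log(1/q^t_a(x^t))$ and $L^t:=\ell^1+\dots+\ell^t$, with $L^0:=0$. Define the potential
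\begin{equation*}
\Phi(L):=\max_{z\in\W}\ \{\Ent(z)-\ip wL\}.
\end{equation*}
The forecaster picks a routing $\theta_t$ such that
\begin{equation}
\label{EqnChoice}
\max_{z\in\W}\ \{C_{\theta_t}(z)-\ip w{L^{t-1}}\}\ \le\ \Phi(L^{t-1})+\gamma_t,\qquad\gamma_t:=\frac1{t(t+1)},
\end{equation}
and announces $Q_t:=Q_{\theta_t,q^t}$.

\begin{theorem}
\label{ThmOnline}
A routing satisfying~\eqref{EqnChoice} exists. It can be found in time polynomial in $n^{r+1}$, $t$, and the encoding length of the tables. For every sequence of tables and observations,
\begin{equation*}
\sum_{t=1}^T\log\frac1{Q_t(x^t)}\ \le\ \min_{z\in\W}\ \ip w{L^T}+\Gamma_{r,\Lambda}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{AppOnline}. The price of not knowing the structure is thus independent of $T$. Since the tables are arbitrary, they may come from any local predictors, including ones that use covariates or earlier observations. Theorem~\ref{ThmRegret} uses smoothed counts.

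\section{An example}
\label{SecExample}

We illustrate that $\W_{r,\Lambda}$ contains useful points outside the convex hull of the incidence points. Let $V$ be the seven points of the Fano plane, in which each line has three points and each pair of points lies on exactly one line. Let $\X=\{-1,+1\}$ and
\begin{equation*}
P(x)=2^{-7}\Big(1+\frac17\sum_{\text{lines }e}\ \prod_{v\in e}x_v\Big).
\end{equation*}
Every marginal on at most three variables is uniform, except for those on the seven lines. Hence, for $|S|\le2$, the entropy $H(X_v\mid X_S)$ equals $\log2-c$ if $S\cup\{v\}$ is a line, for a constant $c>0$, and equals $\log2$ otherwise.

A model of treewidth two can use at most three lines, so its expected log loss is at least $7\log2-3c$. On the other hand, the following weights extend to a point of $\W_{2,7}$, with all unlisted families receiving weight zero:
\begin{center}
\begin{tabular}{lcc}
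\hline
Family & Number per head $v$ & $126\,w_a$\\
\hline
$(1,\emptyset,v)$ & 1 & 18\\
$(2,\{u\},v)$ & 6 & 3\\
$(3,S,v)$, with $|S|=2$ and $S\cup\{v\}$ not a line & 12 & 2\\
$(3,S,v)$, with $S\cup\{v\}$ a line & 3 & 6\\
$(4,S,v)$, with $S\cup\{v\}$ a line & 3 & 16\\
\hline
\end{tabular}
\end{center}
The total weight on lines is $7\cdot3\cdot22/126=11/3$. By~\eqref{EqnEntropy}, our model has expected log loss at most $7\log2-\frac{11}3c$, which is smaller than that of every member of $\M_2$. Both claims are verified in Appendix~\ref{AppExample}.

\section{Discussion}

We have shown that the hardness of fitting bounded-treewidth models comes from the requirement to return one. An efficiently computable autoregressive model can match the best network on any data, with regret and expected risk that are optimal up to logarithmic factors.

The model does give up one feature of a junction tree. It provides likelihoods, samples, and conditionals given a prefix of the variables, but we do not know how to compute its other marginals exactly. Our guarantees hold for every ordering of the variables, although different orderings may give different distributions. The running time is also a polynomial of degree $O(k)$. Removing this dependence appears difficult, because a uniform binary vector together with a noisy parity of $k$ of its coordinates has treewidth $k$.

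Two statistical questions remain. The fast rate in Corollary~\ref{CorAgnostic} holds in expectation, and it would be useful to have it with high probability. It would also be interesting to obtain the factor $\sigma^{k+1}$ and the nearly linear dependence on $n$ in a single bound.

\appendix

\section{Proof of Lemma~\ref{LemForest}}
\label{AppForest}

Suppose $M$ factorizes over the cliques of a graph that has a rooted tree decomposition of width at most $r$ with $d$ levels. We show that $M\in\M(r,\min\{n,(r+1)d\})$.

Let $B_v$ be the highest bag containing $v$. Order the vertices so that $u$ precedes $v$ whenever $B_u$ is a proper ancestor of $B_v$. We use the following observation:
\begin{equation}
\label{EqnBag}
\text{if $u$ and $v$ share a bag and $u$ precedes $v$, then $u\in B_v$.}
\end{equation}
Indeed, $B_u$ and $B_v$ both lie on the path from the root to the shared bag, and $B_u$ is not below $B_v$. The bags containing $u$ form a subtree, which therefore includes $B_v$.

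Let $S_v$ be the set of vertices of $B_v$ that precede $v$, so $|S_v|\le r$. If $S_v$ is empty, make $v$ a root. Otherwise, let the parent of $v$ be the last element $u$ of $S_v$. Then $S_v\setminus\{u\}\subseteq S_u$ by~\eqref{EqnBag}, which gives~\eqref{EqnForest}. All ancestors of $v$ lie in bags on the path from the root to $B_v$, so the forest has at most $\min\{n,(r+1)d\}$ levels.

Every clique lies in a bag. By~\eqref{EqnBag}, it lies in $S_v\cup\{v\}$, where $v$ is its last element. Hence, $M=\prod_v\phi_v(x_v,x_{S_v})$ for nonnegative functions $\phi_v$. Process the vertices in reverse order. At $v$, write $\phi_v=Z_v(x_{S_v})\,p_v(x_v\mid x_{S_v})$, where $Z_v=\sum_{x_v}\phi_v$ and $p_v$ is a table, chosen arbitrarily where $Z_v=0$. If $v$ has a parent $u$, absorb $Z_v$ into $\phi_u$, as~\eqref{EqnForest} permits. If $v$ is a root, then $Z_v$ is a constant. In the end $M$ is proportional to $\prod_vp_v$, and both are normalized, so~\eqref{EqnFactor} holds.

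Taking $r=k$ gives the first inclusion. Bodlaender~\cite{Bod88} proved that every graph of treewidth $k$ on $n$ vertices has a rooted tree decomposition of width at most $3k+2$ with $O(\log n)$ levels, where the implied constant is absolute. This gives the second inclusion.

\section{Proofs for Section~\ref{SecMain}}

The proofs in this appendix use Theorems~\ref{ThmMaster} and~\ref{ThmOnline}, which are established independently in Appendix~\ref{AppAlg}.

\subsection{Proof of Theorem~\ref{ThmDom}}
\label{AppDom}

Take $Q=Q_{\theta(z),q}$. Since $C_{\theta(z)}(z)=\Ent(z)$, inequality~\eqref{EqnMaster} is exactly~\eqref{EqnDom}. The running time was bounded after equation~\eqref{EqnUpdate}.

\subsection{Proof of Corollary~\ref{CorKikuchi}}
\label{AppKikuchi}

We use the following result.

\begin{lemma}[Lemma 1 of~\cite{LohWib14}]
\label{LemHall}
Consider a bipartite graph with positive node weights, in which each set of left nodes weighs no more than its neighborhood. Then there are nonnegative edge labels whose sum at each left node equals its weight, and whose sum at each right node is at most its weight.
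\end{lemma}

As in~\cite{LohWib14}, put the regions with $\rho_s<0$ on the left and those with $\rho_t>0$ on the right, with weights $|\rho|$, and join $s$ to $t$ if $s\subseteq t$. The up-set generated by any set of left nodes has nonnegative total, and its positive members are the neighbors of that set. So Lemma~\ref{LemHall} applies and gives labels $\lambda_{st}\ge0$, which can be found by linear programming. Assign the unused weight of each right node $t$ to the pair $(\emptyset,t)$. Then $\rho_t=\sum_s\lambda_{st}-\sum_u\lambda_{tu}$ for all $t\in\Reg$. Consequently,
\begin{equation}
\label{EqnLambda}
\sum_{s\in\Reg}\rho_sH(P_s)=\sum_{(s,t)}\lambda_{st}H_P(X_t\mid X_s),\qquad\text{and}\qquad\sum_{s\in U}\rho_s=\sum_{s\notin U,\ t\in U}\lambda_{st}
\end{equation}
for every up-set $U$.

Form a directed graph on $\Reg\cup\{\emptyset\}$. It has an arc $s\to t$ of capacity $\lambda_{st}$ for each labeled pair, and an arc of infinite capacity from each region to each of its proper subsets in $\Reg$. If a cut separating $\emptyset$ from $\{i\}$ has finite capacity, then the side containing $\{i\}$ is an up-set. By~\eqref{EqnLambda} and the hypothesis, its capacity is at least one. The max-flow min-cut theorem gives a unit flow from $\emptyset$ to $\{i\}$.

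Replace each pair $(s,t)$ by its own chain of families, which adds the elements of $t\setminus s$ to $s$ one at a time. Give each of these families weight $\lambda_{st}$. Decompose the flow into paths, discarding any cycles. Each path becomes a sequence of families in which the first context is empty, each later context lies in the preceding scope, and some head equals $i$. Stop the sequence at the first such head. Summing the sequences and cancelling cycles gives an acyclic unit flow satisfying~\eqref{EqnCapacity}, and we take $\D_i$ to be its support. The claim now follows from~\eqref{EqnEntropy}, the chain rule for entropy, and~\eqref{EqnLambda}.

\subsection{Proof of Theorem~\ref{ThmML}}
\label{AppML}

Let $c_a:=H_{\widehat P}(X_{v_a}\mid X_{S_a})$. Round each $c_a$ to within $\epsilon/(2nm)$, and solve the resulting rational linear program exactly. Since $\sum_aw_a\le n$ on $\W_{k,n}$, the solution $z$ is within $\epsilon/m$ of optimal for~\eqref{EqnLP}. Let $q_a$ be the empirical conditional table, taken to be uniform on unobserved contexts, and let $Q$ be given by Theorem~\ref{ThmDom}.

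Fix $M\in\M_k$. By Lemma~\ref{LemForest}, it has the form~\eqref{EqnFactor} for a $(k,n)$-forest, whose incidence point lies in $\W_{k,n}$. Therefore,
\begin{equation*}
\E_{\widehat P}\log\frac1{Q(X)}\ \le\ \ip wc\ \le\ \sum_{v\in V}H_{\widehat P}(X_v\mid X_{S_v})+\frac\epsilon m\ \le\ \E_{\widehat P}\log\frac1{M(X)}+\frac\epsilon m.
\end{equation*}
The last step holds because a conditional entropy is at most the expected log loss of any table. Multiplying by $m$ gives the result.

\subsection{Proof of Theorem~\ref{ThmRegret}}
\label{AppRegret}

Apply Theorem~\ref{ThmOnline} with the add-one tables
\begin{equation}
\label{EqnLaplace}
q^t_a(y\mid\xi_{S_a}):=\frac{1+\#\{s<t\colon x^s_{S_a}=\xi_{S_a},\ x^s_{v_a}=y\}}{\sigma+\#\{s<t\colon x^s_{S_a}=\xi_{S_a}\}}.
\end{equation}
Fix $M\in\M(r,\Lambda)$, written as in~\eqref{EqnFactor}, and let $z$ be the incidence point of its forest.

Consider a vertex $v$ and a value $\xi$ of its context. Suppose this value occurs in $N\le T$ rounds, and that $x_v=y$ in $N_y$ of them. The product of the predictions~\eqref{EqnLaplace} over these rounds is
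\begin{equation*}
\binom{N+\sigma-1}{\sigma-1}^{-1}\frac{\prod_yN_y!}{N!}\ \ge\ (T+1)^{-(\sigma-1)}\prod_yp_v(y\mid\xi)^{N_y},
\end{equation*}
because a multinomial probability is at most one. There are at most $n\sigma^r$ pairs $(v,\xi)$, so
\begin{equation*}
\ip w{L^T}\ \le\ \sum_{t=1}^T\log\frac1{M(x^t)}+n\sigma^{r+1}\log(T+1).
\end{equation*}
Theorem~\ref{ThmOnline} now gives the first bound, and Lemma~\ref{LemForest} gives~\eqref{EqnRT}.

\subsection{Proof of Corollary~\ref{CorAgnostic}}
\label{AppAgnostic}

Fix $M\in\M_k$ with $\KL(P\|M)<\infty$. The forecast $Q_t$ depends only on $x^1,\dots,x^{t-1}$. Given these samples, the expectation of $\log(M(x^t)/Q_t(x^t))$ is $\KL(P\|Q_t)-\KL(P\|M)$. By convexity,
\begin{equation}
\label{EqnJensen}
\KL(P\|\widehat Q)\le\frac1m\sum_{t=1}^m\KL(P\|Q_t).
\end{equation}
Taking expectations in~\eqref{EqnRT} gives the first claim.

For the second claim, let $M$ minimize $\KL(P\|M)$ over the class $\M':=\M(3k+2,\Lambda_k)$, which is compact and contains $\M_k$. Replace each table $p_v$ of $M$ by $(1-\frac1m)p_v+\frac1{m\sigma}$, and call the result $M'\in\M'$. Then $M'\ge(1-\frac1m)^nM$ and $M'\ge(m\sigma)^{-n}$ pointwise. In particular,
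\begin{equation}
\label{EqnSmooth}
\KL(P\|M')\le\KL(P\|M)+2n/m.
\end{equation}
Let $B:=1+n\log(m\sigma)$. For $t\le m$, all entries in~\eqref{EqnLaplace} are at least $1/(m\sigma)$, so $\Phi(L^{t-1})-\Phi(L^t)\le n\log(m\sigma)$ for every value of $x^t$. Inequality~\eqref{EqnOneRound} below then gives $\log(1/Q_t(x^t))\le B$. Hence, $Z_t:=\log(M'(x^t)/Q_t(x^t))$ lies in $[-B,B]$.

Theorem~\ref{ThmRegret} gives $\sum_tZ_t\le R_m$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\begin{equation*}
\sum_{t=1}^m\big\{\KL(P\|Q_t)-\KL(P\|M')\big\}\ \le\ R_m+B\sqrt{2m\log(1/\delta)}.
\end{equation*}
Combining this with~\eqref{EqnJensen} and~\eqref{EqnSmooth} completes the proof.

\subsection{Proof of Proposition~\ref{PropLower}}
\label{AppLower}

Use two symbols of $\X$. Let $P$ have independent Bernoulli coordinates whose means $\mu_1,\dots,\mu_n$ are drawn independently and uniformly from $[0,1]$. Then $P\in\M_k$. The average of $\KL(P\|\widehat Q)$ is minimized by the posterior predictive distribution, which is the product distribution with the posterior means $\widehat\mu_i$. The number of successes in each coordinate is uniform on $\{0,\dots,m\}$, so
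\begin{equation*}
\E(\mu_i-\widehat\mu_i)^2=\frac1{m+1}\sum_{s=0}^m\frac{(s+1)(m-s+1)}{(m+2)^2(m+3)}=\frac1{6(m+2)}.
\end{equation*}
By Pinsker's inequality in each coordinate, the average divergence is at least $n/(3(m+2))$. Applying this bound to $Q_t$ with $m=t-1$, we find that the average regret is at least $\sum_{t=1}^T\frac n{3(t+1)}\ge\frac n3\log(1+T/2)$.

\section{Proofs for Section~\ref{SecAlg}}
\label{AppAlg}

\subsection{Proof of Theorem~\ref{ThmMaster}}
\label{AppMaster}

We use the following consequence of Jensen's inequality. Let $p$ and $p'$ be probability vectors and let $c_j\ge0$, with $p_jc_j>0$ whenever $p'_j>0$. Then
\begin{equation}
\label{EqnGibbs}
\log\sum_jp_jc_j\ \ge\ \sum_jp'_j\log c_j-\KL(p'\|p).
\end{equation}

We may assume that the right side of~\eqref{EqnMaster} is finite. Then $q_a(x)>0$ when $w_a>0$, and $\pi^i_{ab}>0$ when $f^i_{ab}>0$. Likewise, $\alpha^i_a>0$ when $F^i_a>0$, and $\alpha^i_a<1$ when $F^i_a<w_a$. From~\eqref{EqnC}, we have $C_\theta(z)-\Ent(z)=\sum_i(K_i+K_i')$, where
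\begin{equation*}
K_i:=\sum_{a\text{ not a sink}}F^i_a\,\KL\Big(\frac{f^i_{a\cdot}}{F^i_a}\,\Big\|\,\pi^i_{a\cdot}\Big),\qquad
K'_i:=\sum_{a\in\A_i}w_a\,\mathrm{kl}\Big(\frac{F^i_a}{w_a}\,\Big\|\,\alpha^i_a\Big).
\end{equation*}
Here, $\mathrm{kl}$ is the divergence between Bernoulli distributions, and the first sum includes the root.

Run the algorithm on $x$. Let $q_a^{(i)}$ be the value at $x$ of the table for $a$ after step $i$, so that $q_a^{(0)}=q_a(x)$. We show by induction on $i$ that $q^{(i)}_a>0$ whenever $w_a>0$, and that
\begin{equation}
\label{EqnStep}
\log\frac1{Q_{\theta,q}(x_i\mid x_1,\dots,x_{i-1})}\ \le\ \sum_{a\in\A}w_a\log\frac{q_a^{(i)}}{q_a^{(i-1)}}+K_i+K'_i.
\end{equation}
Fix $i$, and omit the superscript from $f$, $F$, $\pi$ and $\alpha$. Write $h_a$ and $g_a$ for the messages of step $i$ evaluated at $y=x_i$ and $\xi=x$. Then $h_a=1$ at every sink, and the left side of~\eqref{EqnStep} is $\log(1/h_o)$.

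\paragraph{Positivity.}
We claim that the messages are positive at every node with $F_a>0$, and argue from the sinks to the root. If $a$ is a sink, then $h_a=1$. Otherwise, some edge $a\to b$ has $f_{ab}>0$, so $h_a\ge\pi_{ab}g_b>0$. If $a\ne o$, then $w_a\ge F_a>0$, so $g_a\ge q_a^{(i-1)}h_a>0$.

\paragraph{The messages.}
Apply~\eqref{EqnGibbs} to~\eqref{EqnH} at each non-sink node with $F_a>0$, taking $p'=f_{a\cdot}/F_a$. Multiply by $F_a$ and sum. Since $\log h_a=0$ at the sinks, we may include them on the left, and we obtain
\begin{equation*}
\log h_o+\sum_{a\in\A_i}F_a\log h_a\ \ge\ \sum_{a\to b}f_{ab}\log g_b-K_i\ =\ \sum_{b\in\A_i}F_b\log g_b-K_i.
\end{equation*}
Equivalently,
\begin{equation}
\label{EqnFlowStep}
\log\frac1{h_o}\ \le\ \sum_{a\in\A_i}F_a\log\frac{h_a}{g_a}+K_i.
\end{equation}

\paragraph{The updates.}
Let $a\in\A_i$ have $w_a>0$. By the capacity constraint~\eqref{EqnCapacity}, the ratio $\beta_a:=F_a/w_a$ lies in $[0,1]$. If $F_a>0$, apply~\eqref{EqnGibbs} to the factor in~\eqref{EqnUpdate}, with $p=(1-\alpha_a,\alpha_a)$, $p'=(1-\beta_a,\beta_a)$ and $c=(1,h_a/g_a)$. This gives $q_a^{(i)}>0$ and
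\begin{equation}
\label{EqnTableStep}
w_a\log\frac{q_a^{(i)}}{q_a^{(i-1)}}\ \ge\ F_a\log\frac{h_a}{g_a}-w_a\,\mathrm{kl}(\beta_a\|\alpha_a).
\end{equation}
If $F_a=0$, then $q_a^{(i)}/q_a^{(i-1)}\ge1-\alpha_a>0$, whether or not the row is changed. Since $\mathrm{kl}(0\|\alpha_a)=-\log(1-\alpha_a)$, inequality~\eqref{EqnTableStep} holds in this case too. The tables outside $\A_i$ do not change. Summing~\eqref{EqnTableStep} over $a$ and using~\eqref{EqnFlowStep} proves~\eqref{EqnStep} and completes the induction.

\medskip

Finally, sum~\eqref{EqnStep} over $i$. The first term on the right telescopes to $\sum_aw_a\log(q_a^{(n)}/q_a(x))$. Each $q_a^{(n)}$ is a probability, and so is at most one. This proves~\eqref{EqnMaster}.

\subsection{Proof of Theorem~\ref{ThmOnline}}
\label{AppOnline}

We need two lemmas, which are proved in Appendices~\ref{AppRange} and~\ref{AppCompute}.

\begin{lemma}
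\label{LemRange}
For all $z\in\W$, we have $0\le\Ent(z)\le\Gamma_{r,\Lambda}-1$.
\end{lemma}

\begin{lemma}
\label{LemCompute}
A routing satisfying~\eqref{EqnChoice} exists, and can be computed in the time stated in Theorem~\ref{ThmOnline}.
\end{lemma}

The function $\Ent$ is continuous and $\W$ is compact, so some $z\in\W$ attains $\Phi(L^t)$. Apply Theorem~\ref{ThmMaster} with this $z$, and then use~\eqref{EqnChoice}:
\begin{align}
\log\frac1{Q_t(x^t)}&\le\ip w{\ell^t}+C_{\theta_t}(z)-\Ent(z)\notag\\
&=\big\{C_{\theta_t}(z)-\ip w{L^{t-1}}\big\}-\big\{\Ent(z)-\ip w{L^t}\big\}\notag\\
&\le\Phi(L^{t-1})-\Phi(L^t)+\gamma_t.\label{EqnOneRound}
\end{align}
Since $\sum_t\gamma_t\le1$, the total loss is at most $\Phi(0)-\Phi(L^T)+1$. By Lemma~\ref{LemRange}, we have $\Phi(0)\le\Gamma_{r,\Lambda}-1$ and $-\Phi(L^T)\le\min_{z\in\W}\ip w{L^T}$. The theorem follows.

\subsection{Proof of Lemma~\ref{LemRange}}
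\label{AppRange}

Nonnegativity is clear from~\eqref{EqnC}. For the upper bound, let $\theta$ have uniform distributions $\pi^i_{a\cdot}$ and all rates equal to $1/n$. A node of $\D_i$ has at most $n2^{r+1}$ out-neighbors, and a path has at most $\Lambda$ edges. So $\sum_{a\to b}f^i_{ab}=\sum_{a\in\A_i}F^i_a\le\Lambda$. Using $\sum_aw_a\le n$, we obtain
\begin{align*}
\Ent(z)\le C_\theta(z)&\le n\Big\{\Lambda\log(n2^{r+1})+\Lambda\log n+n\log\frac n{n-1}\Big\}\\
&\le n\Lambda(2\log n+r+1)+2n\ \le\ \Gamma_{r,\Lambda}-1.
\end{align*}

\subsection{Proof of Lemma~\ref{LemCompute}}
\label{AppCompute}

Write $L=L^{t-1}$ and $\gamma=\gamma_t$, and let $\kappa:=\gamma/(8n^2)$. View a routing as a list of probability vectors, with each rate represented by $(\alpha,1-\alpha)$. Let $\Theta$ be the set of routings in which each vector of length $d$ has all entries at least $\kappa/d$. This is a product of simplices.

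Given $z\in\W$, replace each vector $p$ of $\theta(z)$ by $(1-\kappa)p+\kappa u$, where $u$ is uniform. The result lies in $\Theta$, and each logarithm in~\eqref{EqnC} increases by at most $-\log(1-\kappa)\le2\kappa$. The coefficients of these logarithms sum to at most $n(\Lambda+n)\le2n^2$. Hence,
\begin{equation*}
\min_{\theta\in\Theta}C_\theta(z)\le\Ent(z)+\gamma/2.
\end{equation*}
The function $C_\theta(z)-\ip wL$ is continuous on $\Theta\times\W$, convex in $\theta$, and linear in $z$, and both sets are compact and convex. Let $J(\theta):=\max_{z\in\W}\{C_\theta(z)-\ip wL\}$. By the minimax theorem,
\begin{equation*}
\min_{\theta\in\Theta}J(\theta)=\max_{z\in\W}\Big\{\min_{\theta\in\Theta}C_\theta(z)-\ip wL\Big\}\le\Phi(L)+\gamma/2.
\end{equation*}
It therefore suffices to minimize $J$ over $\Theta$ to within $\gamma/2$.

The function $J$ is convex, and its Lipschitz constant on $\Theta$ is polynomial in $n^{r+1}$ and $1/\kappa$. Continuing each logarithm linearly below $\kappa/d$ extends $J$ to the whole space with the same properties. Its value can be computed to any accuracy by rounding the coefficients and solving a linear program over $\W$. The ellipsoid method~\cite[Chapter 4]{GroEtal88} minimizes such a function over a product of simplices in time polynomial in the dimension, the cost of an evaluation, and the logarithms of the Lipschitz constant and the inverse accuracy. This proves the lemma.

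\subsection{Numerical precision}
\label{AppPrecision}

The tables and routings used by our learners are rational numbers of polynomial length. If $1-\alpha^i_a$ is stored together with $\alpha^i_a$, then~\eqref{EqnH}--\eqref{EqnUpdate} use only sums, products and quotients of nonnegative numbers, and tests for zero.

Suppose a pass takes $N$ operations. Perform them in floating point with unbounded exponents, so that zeros are represented exactly and each rounding changes the logarithm of a positive number by at most $\eta$. Let $e_j$ bound the error in the logarithm of every positive number held after $j$ operations. Then $e_0\le\eta$ and $e_{j+1}\le2e_j+\eta$, so $e_N\le2^{N+1}\eta$. Mantissas of $O(N+b)$ bits therefore give relative accuracy $2^{-b}$. The exponents gain only $O(1)$ bits per operation. Normalizing the computed conditionals gives an exact probability distribution that can be sampled efficiently, and whose log probabilities differ from those of $Q_{\theta,q}$ by $O(n2^{-b})$ at every $x$ in its support.

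\section{Details for Section~\ref{SecExample}}
\label{AppExample}

Let $M\in\M_2$, and write it as in~\eqref{EqnFactor} using the construction of Appendix~\ref{AppForest}. Its expected log loss is at least $\sum_vH(X_v\mid X_{S_v})=7\log2-cN$, where $N$ counts the sets $S_v\cup\{v\}$ that are lines. These sets are distinct. By~\eqref{EqnBag}, they are cliques of the graph that joins each $v$ to $S_v$. That graph has at most $0+1+2\cdot5=11$ edges, and distinct lines share no edge. Hence, $N\le3$.

We now check the weights in the table, working in units of $1/126$. For each head, they sum to $18+6\cdot3+12\cdot2+3\cdot6+3\cdot16=126$, so $\sum_aw_a=7$. Fix a target $i$. For $u\ne i$, let $u^*$ be the third point on the line through $i$ and $u$. The flow is as follows.
\begin{enumerate}
\item The root sends $18$ units to each family $(1,\emptyset,u)$.
\item For $u\ne i$, the family $(1,\emptyset,u)$ sends $3$ units to each of the six families $(2,\{u\},v)$. For distinct $u,v\ne i$, the two families with scope $\{u,v\}$ then hold $6$ units in total.
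\item If $\{u,v,i\}$ is a line, these $6$ units go to $(3,\{u,v\},i)$. Otherwise, $2$ units go to each of $(3,\{u,v\},i)$, $(3,\{u,v\},u^*)$ and $(3,\{u,v\},v^*)$. None of these three scopes is a line.
\item The family $(3,\{u,v\},u^*)$ forwards its $2$ units to $(4,\{u,u^*\},i)$. Four points lie off the line $\{i,u,u^*\}$, and $u$ and $u^*$ play symmetric roles, so this sink receives $2\cdot4\cdot2=16$ units.
\end{enumerate}
All of the flow ends at families with head $i$, and no family receives more than its weight. The point is therefore feasible.

\end{document}
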